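# A Signal-Strength Threshold for Iterative Shrinkage and Thresholding with Non-convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties such as MCP and SCAD are used because they remove the bias of the Lasso on large coefficients. A cheap way to fit them is to run the General Iterative Shrinkage and Thresholding (GIST) algorithm once, from zero. In this paper we determine when this procedure works for sparse regression with a Gaussian design. Let $n$ be the sample size and $\tau$ the point at which the penalty becomes constant. There is a threshold at signal norm about $\tau\sqrt n$. Below it, GIST has the oracle property. Above it, every monotone run with safeguarded step sizes ends at a dense interpolant and estimates the signal no better than the zero vector. We locate the threshold up to logarithmic factors for MCP and up to subpolynomial factors for SCAD. No choice of the regularization parameter repairs the failure: there are $2$-sparse vectors that no such run recovers from noiseless data.

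## 1. Introduction

The Smoothly Clipped Absolute Deviation (SCAD) penalty (Fan & Li, 2001), the Minimax Concave Penalty (MCP) (C.-H. Zhang, 2010) and the Capped-$\ell_1$ penalty (T. Zhang, 2010) leave large coefficients unshrunk. Suitable local solutions therefore coincide with the oracle estimator, which is least squares on the true support. Multi-Stage (MS) convex relaxation finds such a solution by solving several convex problems. Gong et al. (2013) proposed GIST as a cheaper replacement, proved that its limit points are critical, and ran it from zero. They left open the estimation and prediction error of its output. Later guarantees for proximal gradient methods rely on a side constraint, a Lasso initialization or a regularization path, and do not say whether the plain algorithm needs them.

We answer the question for an $n\times d$ Gaussian design. Let $R$ be the standard deviation of a response, and fix the shape parameter of the penalty. If $R\le c\tau\sqrt{n/\log d}$, every run of GIST is accurate (Theorem 1). Our main result is the converse (Theorem 2). For MCP, once $R/(\tau\sqrt n)$ and $d/n$ exceed a fixed power of $\log d$, all iterates of a monotone safeguarded run have norm $o(R)$, although the training error tends to zero. With the usual regularization parameter, this happens at a polylogarithmic signal-to-noise ratio. The same holds for SCAD with $d^{o(1)}$ in place of the logarithms. It follows that, even with the best tuning, the worst-case error for strong signals is essentially that of thresholding the marginal correlations once (Theorem 3).

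## 2. The Statistical Behavior of GIST

### 2.1. The Problem

We study
$$\min_{w\in\mathbb R^d}\Big\{f(w)=\frac1{2n}\|Xw-y\|^2+r(w)\Big\},\qquad r(w)=\sum_i p(w_i),\tag{1}$$
under the following assumptions, in which $L=\log d$.

- **A1** $y=Xw^*+\nu g$, where $X$ and $g$ have independent $N(0,1)$ entries and $\nu\ge0$. The fixed vector $w^*$ has support $S$ of size $s\ge1$.
- **A2** $n\ge CsL$ and $d\ge Cn$ for a large constant $C$, and $d$ is sufficiently large.
- **A3** $p$ is one of the penalties in Table 1.

The constants $c,C>0$ may change from line to line. They depend only on the line search constant $\sigma$ below and, for SCAD, on $\theta$. We write
$$A=X/\sqrt n,\qquad b=y/\sqrt n,\qquad B=\|b\|,\qquad R=(\|w^*\|^2+\nu^2)^{1/2}.$$
The columns of $A$ are $a_i$, and $A_D$ consists of the columns in $D$. The oracle estimator is $\hat w$. Under A1, $\|w-w^*\|^2$ is also the excess prediction risk of $w$.

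### 2.2. The Penalties

**Table 1.** Each $p$ is even, has $p(0)=0$, and equals a constant $H$ on $[\tau,\infty)$.

| Name | $p'(x)$ on $(0,\tau)$ | Range of $\theta$ | $\tau$ | $\bar\tau$ | $\Lambda$ |
|---|---|---|---|---|---|
| MCP | $\lambda-x/\theta$ | $\theta\ge2$ | $\theta\lambda$ | $\tau$ | $L$ |
| SCAD | $\min\{\lambda,\frac{\theta\lambda-x}{\theta-1}\}$ | $\theta\ge3$ | $\theta\lambda$ | $\tau$ | $\exp(L/\log L)$ |
| Capped $\ell_1$ | $\lambda$ | $\theta\ge2\lambda$ | $\theta$ | $5\tau/4$ | $L$ |

In all cases $\tau\ge2\lambda$ and $\lambda(1-x/\tau)\le p'(x)\le\lambda$ on $(0,\tau)$. Hence
$$\tfrac\lambda2\min(|x|,\tau)\le p(x)\le\lambda\min(|x|,\tau).\tag{2}$$

Let $0<\alpha\le\tau/(2\lambda)$, let $w^+$ minimize $\frac12(\cdot-u)^2+\alpha p(\cdot)$, and put $q=(u-w^+)/\alpha$. The closed forms in Appendix A give:

- **P1** $w^+$ lies between $0$ and $u$, and $w^+=u$ if $|u|>\bar\tau$.
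- **P2** $|q|\le\lambda$, $\;qw^+\ge\lambda|w^+|(1-|w^+|/\tau)$, and $q=0$ if $|w^+|>\tau$.
- **P3** If $u>\tau\ge w^+$, then $u-\tau\le\tau-w^+$.

At a critical point $w$ of (1), the vector $q=A^T(b-Aw)$ satisfies P2 coordinatewise, with $w_i$ in place of $w^+$.

### 2.3. Algorithm

GIST starts at $w^0=0$. With residual $\rho^k=b-Aw^k$ and accepted step size $\alpha_k=1/t^{(k)}$, it sets
$$w^{k+1}\in\arg\min_w\ \tfrac12\|w-w^k-\alpha_kA^T\rho^k\|^2+\alpha_kr(w).$$
Define
$$G^k=\frac{w^{k+1}-w^k}{\alpha_k}=A^T\rho^k-q^k,\qquad D_k=\alpha_k\|G^k\|^2,\qquad z^k=\sum_{j<k}\alpha_j\rho^j.$$
The line search starts from any $t^{(k)}\in[t_{\min},t_{\max}]$ and increases it geometrically. For a fixed $\sigma\in(0,1)$, the monotone criterion accepts the step when
$$f(w^{k+1})\le f(w^k)-\tfrac\sigma2D_k.\tag{3}$$
The non-monotone criterion replaces $f(w^k)$ by the maximum of a fixed number of recent values. Under either criterion, $f(w^k)\le f(0)$, $\inf_k\alpha_k>0$, and the limit points of a bounded run are critical (Gong et al., 2013, Lemma 2 and Theorems 1 and 3; see also Kanzow & Mehlitz, 2022).

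We call a run **admissible** if it satisfies (3) and $\alpha_k\le\tau/(2\lambda)$ for all $k$.

**Remark 1.** Every monotone run with $t_{\min}\ge1$ is admissible. This includes the constant step $(1-\sigma)/\|A\|^2$, backtracking from $1$ or from the previous step, and the Barzilai–Borwein rule with this safeguard. The step sizes may depend arbitrarily on the data and on $w^*$.

### 2.4. Properties of the Design

Put $e=b/B$ and $x=\sqrt nA^Te$. Changing the sign of a column only changes the sign of the corresponding coordinate of each iterate, so we assume $x_i>0$ for all $i$. Let $W_K$ index the $K$ largest $x_i$, and let $\gamma$ be the law of $|N(0,1)|$. The first lemma is proved in Appendix B.

**Lemma 1.** *Under A1 and A2, the following hold with probability at least $1-C/d$.*

*(a) $R/2\le B\le2R$, and all $n$ singular values of $A$ are within $2$ of $\sqrt{d/n}$.*

*(b) $\|A_D\|^2\le C(1+L|D|/n)$ for all $D$, and $\|Au\|\ge0.95\|u\|-C\sqrt{L/n}\,\|u\|_1$ for all $u$.*

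*(c) For all $\rho\in\mathbb R^n$ and $\lambda>0$,*
$$\sum_i\big[|a_i^T\rho|-(1-\tfrac2L)\lambda\big]_+^2\le C\sum_i\big[|a_i^T\rho|-\lambda\big]_+^2+CL\|\rho\|^2.$$

*(d) For every interval $I$, $\ \frac12d\gamma(I)-Cn\le\#\{i:x_i\in I\}\le2d\gamma(I)+Cn$.*

*(e) $A_{W_K}A_{W_K}^T\succeq c(K/n)I_n$ for all $K\ge Cn$.*

*(f) $\|(I_n-ee^T)Av\|\le C\sqrt L\|v\|$ whenever $v_i$ is a nonnegative nondecreasing function of $x_i$.*

*(g) $\|A^T(b-A\hat w)\|_\infty$ and $\|\hat w-w^*\|_\infty$ are at most $3\nu\sqrt{L/n}$.*

The rest of the analysis is deterministic on this event. The event does not depend on the penalty or the step sizes, so each theorem holds simultaneously for all choices that meet its hypotheses.

### 2.5. Analysis Below the Threshold

Below the threshold, the initial sublevel set contains only accurate critical points. The argument is of a known type (see Section 3).

**Theorem 1.** *Let A1–A3 hold, with $\lambda\ge12\nu\sqrt{L/n}$ and $R^2\le c_0\lambda\tau n/L$ for a small constant $c_0$. Let $s_0=\#\{i\in S:|\hat w_i|<2\tau\}$. With probability at least $1-C/d$, every run of GIST, under either criterion and with any $t_{\min}$, is bounded, and each of its limit points $w$ satisfies*
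$$\|w-\hat w\|\le4\lambda\sqrt{s_0}.$$
*In particular, the run converges to $\hat w$ if $s_0=0$.*

**Proof.** Let $f(w)\le f(0)\le2R^2$, and put $u=w-\hat w$ and $N=4R^2/(\lambda\tau)$. By (2), at most $N$ coordinates of $w$ exceed $\tau$ in magnitude, and the others have $\ell_1$ norm at most $N\tau$. Thus $\|u\|_1\le\sqrt{s+N}\|u\|+N\tau$. Since $\|Au\|\le2B$, Lemma 1(b) gives
$$\|u\|\le C\sqrt{c_0}\,\tau\sqrt{n/L}.\tag{4}$$

Now let $w$ also be critical, so that $\|Au\|^2=\langle A^T(b-A\hat w)-q,u\rangle$. The vector $A^T(b-A\hat w)$ vanishes on $S$, and its other entries are at most $\lambda/4$ in magnitude. For $i\notin S$, P2 gives $-q_iu_i\le-\lambda|u_i|+(\lambda/\tau)u_i^2$. If $|\hat w_i|\ge2\tau$, then $q_i=0$ or $|u_i|\ge\tau$, so $|q_iu_i|\le(\lambda/\tau)u_i^2$. Therefore
$$\|Au\|^2+\tfrac34\lambda\|u_{S^c}\|_1\le\tfrac12\|u\|^2+\lambda\sqrt{s_0}\|u\|,\tag{5}$$
and the same holds with $\lambda/\tau$ in place of $\frac12$. The latter version gives $\|u\|_1\le\frac43\|u\|^2/\tau+\frac73\sqrt s\|u\|$. With (4) and Lemma 1(b), this implies $\|Au\|\ge0.9\|u\|$. Substituting in (5) finishes the proof. ∎

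### 2.6. Analysis Above the Threshold

Throughout this subsection the run is admissible, and we assume

- **A4** $R\ge\Lambda^{C_0}\tau\sqrt n$ and $d\ge\Lambda^{C_0}n$.

Put
$$\varepsilon^2=\frac{\tau\sqrt n}{R}+\frac nd\le2\Lambda^{-C_0}.$$
The constant $C_0$ is chosen last, and no other exponent of $\Lambda$ depends on it. A term $\Lambda^C\varepsilon$ is therefore smaller than any fixed negative power of $\Lambda$ that occurs in the proof.

The run first approaches the minimum-norm interpolant. It then follows an iteration that sees only one linear measurement. That iteration pushes many coordinates into the region where the penalty is constant, and most of them never leave.

#### 2.6.1. The Initial Phase

Since $\|q^k\|\le\lambda\sqrt d$, Lemma 1(a) shows that
$$\|\rho^k\|\ge4\lambda\sqrt n\quad\Longrightarrow\quad\|G^k\|\ge\tfrac14\sqrt{d/n}\,\|\rho^k\|.\tag{6}$$
Let $h=B\sqrt n/\|x\|^2$, which is of order $B\sqrt n/d$.

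**Lemma 2.** *There is an index $k_0$ such that $\|w^k\|\le CB\sqrt{n/d}$ for $k\le k_0$, and*
$$f(w^{k_0})\le C\min(\lambda B\sqrt n,\,Hd),\qquad\|w^{k_0}-hx\|\le C\varepsilon h\sqrt d.$$

**Proof.** Let $k_0$ be the first index with $\|\rho^k\|^2\le\max(16\lambda^2n,r(w^k))$. For $k<k_0$ we have $8\lambda^2n\le f(w^k)\le\frac32\|\rho^k\|^2$. By (3) and (6), $0\le f(w^{k+1})\le(1-c\alpha_kd/n)f(w^k)$. Hence $k_0$ is finite and
$$\sum_{k<k_0}\alpha_k\le\frac{Cn}d\log\frac{3B}{\lambda\sqrt n}\le\frac{Cn}d\Big(\frac B{\lambda\sqrt n}\Big)^{1/2}.$$

We have $w^k=A^Tz^k-\sum_{j<k}\alpha_jq^j$. For $k\le k_0$, the component of $w^k$ in $\ker A$ thus has norm at most $C\sqrt{n/d}\,(\lambda B\sqrt n)^{1/2}\le C\varepsilon B\sqrt{n/d}$. The orthogonal component is $A^+(b-\rho^k)$, where $A^+=A^T(AA^T)^{-1}$ and $\|\rho^k\|\le B$. This proves the bound on $\|w^k\|$.

The bound on $f$ follows from $r(w)\le\min(\lambda\sqrt d\|w\|,Hd)$ and the definition of $k_0$. It implies $\|\rho^{k_0}\|\le C\varepsilon B$. Finally, $\|\frac ndAA^T-I_n\|\le C\sqrt{n/d}$ gives $\|A^+b-hx\|\le CBn/d$. ∎

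#### 2.6.2. A Trapping Lemma

When a coordinate collapses to zero, the others move to restore the fit, and this may cause further collapses. The next lemma shows that such a cascade stays small for all time.

**Lemma 3.** *For every constant $a$ there is a constant $a'$ with the following property. Let $K\ge\Lambda^{a'}n$ and $\Lambda^{-a}\le\delta\le\Lambda^{-5}$. Suppose an iterate $w$ satisfies*
$$f(w)\le\Lambda^aKH,\qquad r(w)\le(1+\delta)KH,$$
*and $|w_i|\ge\bar\tau+\Lambda^4\delta\tau$ for all but $\delta K$ indices $i\in W_K$. Then all later iterates are within $C\tau\sqrt K$ of $w$, and $\rho^k\to0$. Moreover, at least $K/2$ coordinates of $w^k$ exceed $\tau$ in magnitude for all large $k$.*

**Proof.** Put $J=\lceil\delta K\rceil$ and $\beta=CLJ/n$. For large $a'$ we have $J\ge16nL$ and $\beta J\ge K$. By Lemma 1(b), $\|A_D\|^2\le\beta$ whenever $|D|\le J$. Splitting a vector into blocks of $J$ coordinates in order of magnitude gives
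$$\|Au\|\le\sqrt\beta\,\big(\|u\|+\|u\|_1/\sqrt J\big).\tag{7}$$

*Step 1: the residual becomes small.* Starting from $w$, let $k_1$ be the first index with $\|\rho^k\|^2\le JH$. Until then (6) applies, so $k_1$ is finite, and each step has length $D_k/\|G^k\|\le4D_k\sqrt{n/(dJH)}$. By (3), for large $a'$ the total length of these steps is at most
$$C\Lambda^aKH\sqrt{n/(dJH)}\le\delta\tau J/\sqrt d.$$
Their total $\ell_1$ length is therefore at most $\delta\tau J$. Consequently $f(w^{k_1})\le(K+CJ)H$. Also, there is a set $F_0\subset W_K$ with $|F_0|\ge K-2J$ on which $|w_i^{k_1}|>\bar\tau+M$, where $M=\Lambda^4\delta\tau/2$.

For an interval $I$ of iteration indices, define
$$O_i(I)=\max_{j,k\in I}|a_i^T(z^j-z^k)|,\qquad\Omega(I)^2=\max_{|D|\le J}\sum_{i\in D}O_i(I)^2.$$
We prove by induction on $k_2\ge k_1$ that
$$\text{fewer than $J$ indices $i$ have }O_i([k_1,k_2])\ge M.\tag{8}$$
Assume (8), and remove these indices from $F_0$ to obtain $F$. By P1, for $k\in[k_1,k_2]$,
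$$w_F^k=w_F^{k_1}+A_F^T(z^k-z^{k_1}),\qquad |w_i^k|>\bar\tau\quad(i\in F).$$
Since $|F|\ge K-3J$, Eq. (3) and Lemma 1(b),(e) yield
$$\sum_{i\notin F}p(w_i^k)\le CJH,\qquad\sum_{k_1\le k<k_2}D_k\le CJH,\qquad A_FA_F^T\succeq\frac{cK}nI_n.\tag{9}$$
In particular, for $k_1\le k<k_2$,
$$\|G^k\|^2\ge\|A_F^T\rho^k\|^2\ge c(K/n)\|\rho^k\|^2.\tag{10}$$

*Step 2: the penalty has small total variation.* Let $\tilde p(x)=\operatorname{sign}(x)p(x)$. Consider a step $w\to w^+$ with index $k\in[k_1,k_2)$. Write $g=A^T\rho^k$, and let $\Delta$ denote increments. Let $U=\{i:w_i^+\Delta w_i>0\}$. We claim that
$$|\Delta\tilde p(w_i)|\le2|g_i||\Delta w_i|\mathbf 1_{i\in U}-\Delta p(w_i).\tag{11}$$
Outside $U$ this is an equality. If $i\in U$ and the sign does not flip, comparing $w_i^+$ with $w_i$ in the proximal problem gives $\Delta p(w_i)\le|g_i||\Delta w_i|$. If the sign flips, comparing $w_i^+$ with $0$ gives $p(w_i^+)\le|g_i||\Delta w_i|$. Both cases imply (11).

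For $i\in U$, P2 gives $|g_i|\ge\lambda(1-|w_i^+|/\tau)$. By (2), at most $CLK$ indices have $|w_i^+|\ge\tau/L$. Every other $i\in U$ has $|g_i|\ge(1-1/L)\lambda$, and hence $|g_i|\le L\,(|g_i|-(1-2/L)\lambda)$. Apply Lemma 1(b) to the first group and Lemma 1(c) to the second. Using $[|g_i|-\lambda]_+\le|G_i^k|$ and (10), we get
$$\|g_U\|^2\le CL^2\frac Kn\|\rho^k\|^2+CL^2\big(\|G^k\|^2+L\|\rho^k\|^2\big)\le CL^2\|G^k\|^2.$$
For $I=[j,j']\subset[k_1,k_2]$, put
$$\omega(I)=\sum_{j\le k<j'}\Big(D_k+\sum_i|\tilde p(w_i^{k+1})-\tilde p(w_i^k)|\Big).$$
Summing (11) and using (9), we obtain $\omega(I)\le CLJH$.

*Step 3: the motion of one coordinate.* Let $c_i^k$ be $w_i^k$ clipped to $[-\tau,\tau]$, and let $o_i(I)$ be its oscillation over $I$. We claim that
$$|w_i^{j'}-w_i^j|\le2O_i(I)+3o_i(I),\qquad\sum_io_i(I)^2\le4\tau\omega(I)/\lambda.\tag{12}$$
By P2, a step that ends outside $[-\tau,\tau]$ moves $w_i$ by exactly the increment of $a_i^Tz$. This settles the first bound if the coordinate never visits $[-\tau,\tau]$. Otherwise it moves by at most $o_i(I)$ between its first and last visits, and by at most $O_i(I)$ afterwards.

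Up to the first visit it moves by at most $O_i(I)+|u-w^+|$, where $u\mapsto w^+$ is the thresholding in the entering step. Suppose the coordinate enters from above, so that $\tau-w^+\le o_i(I)$. If $u\ge0$, then $|u-w^+|\le2(\tau-w^+)$ by P1 and P3. If $u<0$, then $|u-w^+|\le\tau/2\le\tau-w^+$. This proves the first bound.

For the second, $\tilde p'(x)\ge\lambda(1-|x|/\tau)$. So $\tilde p$ increases by at least $\lambda\ell^2/(4\tau)$ across any subinterval of $[-\tau,\tau]$ of length $\ell$.

*Step 4: the motion of $z$.* We show that
$$\|z^{j'}-z^j\|\le\frac{Cn\sqrt\beta}K\Big(\Omega(I)+\sqrt{L\tau\omega(I)/\lambda}\Big).\tag{13}$$
If $\omega(I)=0$, this follows from (10). Otherwise, (10) shows that the initial steps of $I$ with $\|\rho^k\|^2>\omega(I)$ move $z$ by at most
$$\sum\alpha_k\|\rho^k\|^2/\sqrt{\omega(I)}\le C(n/K)\sqrt{\omega(I)}.$$
Discard these steps, and let $\Delta$ denote increments over what remains of $I$, if anything does. At its left end $\|\rho\|^2\le\omega(I)$. Since $f$ decreases and $|\Delta r|\le\omega(I)$, we have $\|\rho\|^2\le3\omega(I)$ at its right end. Moreover,
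$$A_FA_F^T\Delta z=-\Delta\rho-A_{F^c}\Delta w_{F^c}.\tag{14}$$

By (9), at most $CJ$ coordinates outside $F$ exceed $\tau/2$ in magnitude at one of the two ends. By (12), their increment has norm at most $C\Omega(I)+C\sqrt{\tau\omega(I)/\lambda}$.

Each remaining coordinate outside $F$ satisfies $|\Delta w_i|\le\min(\tau,2|\Delta\tilde p(w_i)|/\lambda)$. Their increment therefore has squared norm at most $2\tau\omega(I)/\lambda$. Its $\ell_1$ norm is at most $2\omega(I)/\lambda\le C\sqrt{JL\tau\omega(I)/\lambda}$. Inserting these bounds in (14), and using (7) and (9), proves (13).

*Step 5: chaining.* Let $V$ be the least number such that $\|z^{j'}-z^j\|\le V\sqrt{\omega([j,j'])}$ on all subintervals of $[k_1,k_2]$. It is finite by (10). Parametrize $z$ on $I$ by accumulated $\omega$ and interpolate linearly. The resulting curve on $[0,\omega(I)]$ is $\frac12$-Hölder with constant $3V$.

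Fix $D$ with $|D|\le J$. At each dyadic level, the sum of $\|A_D^T\Delta z\|^2$ over the dyadic intervals is at most $9\beta V^2\omega(I)$. Any increment from the left endpoint is a sum of at most one dyadic increment from each level up to $\lceil\log_2J\rceil$, plus a remainder of norm at most $3V\sqrt{\omega(I)/J}$. Since $\|a_i\|\le C$, the triangle inequality in $\ell_2(D)$ gives
$$\Omega(I)\le CLV\sqrt{\beta\omega(I)}.$$
Insert this in (13). The coefficient of $V$ on the right is $CLn\beta/K\le CL^2\delta\le\frac12$. Hence
$$V\le\frac{Cn}K\sqrt{\beta L\tau/\lambda},\qquad\Omega([k_1,k_2])\le CL^3\delta\tau\sqrt J.\tag{15}$$

*Step 6: the next step.* Write $w,\rho,\alpha$ for the quantities at index $k_2$, and put $w^+=w^{k_2+1}$ and $g=A^T\rho$. Let $w^\circ$ be the result of thresholding $w$ itself with step size $\alpha$. Scalar proximal maps are monotone, so $g_i(w_i^+-w_i^\circ)\ge0$ for all $i$.

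For $i\in F$ we have $w_i^\circ=w_i$ and $|w_i^+-w_i|\ge\alpha|g_i|/2$. Indeed, this follows from P1 unless $w_i+\alpha g_i$ has the opposite sign to $w_i$. In that case $|g_i|\ge2\lambda$, and it follows from P2. Therefore
$$\tfrac\alpha2\|A_F^T\rho\|^2\le\langle\rho,A(w^+-w^\circ)\rangle\le\|\rho\|\big(\|A(w^+-w)\|+\|A(w-w^\circ)\|\big).$$
The first term in parentheses is at most $2\sqrt{2f(w)}\le C\tau\sqrt K$. The vector $w-w^\circ$ vanishes on $F$, and its other entries are at most $\min(|w_i|,\tau)$ in magnitude. By (2), (7) and (9), the second term is at most $C\tau\sqrt{\beta J}$.

Thus $\alpha\|\rho\|\le C(n/K)\tau\sqrt{\beta J}$, and this step increases $\Omega$ by at most $CL\delta\tau\sqrt J$. With (15),
$$\Omega([k_1,k_2+1])\le CL^3\delta\tau\sqrt J<M\sqrt J.$$
This proves (8) for $k_2+1$ and completes the induction.

All the estimates now hold for every $k_2$. By (15), the displacement on $F$ is at most $\|A_F\|V\sqrt{CLJH}\le CL^2\delta\tau\sqrt K$. By (15) and the coordinate bounds in Step 4, the displacement outside $F$ is at most $C\tau\sqrt{LJ}$. Both are at most $C\tau\sqrt K$. Finally, (9) and (10) give $\sum_k\alpha_k\|\rho^k\|^2<\infty$, so $\rho^k\to0$. ∎

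#### 2.6.3. A Reduced Iteration

If $h\ge\Lambda^6\tau$, we will see that Lemma 3 applies at $k_0$. Here we treat the harder case $h<\Lambda^6\tau$, for MCP and SCAD.

Put $\kappa=1/\theta$ for MCP and $\kappa=1/(\theta-1)$ for SCAD, so that $p(x)+\kappa x^2/2$ is convex. Let $\operatorname{prox}_k$ be the scalar thresholding map with step size $\alpha_k$. It is continuous and is convex on $[0,\tau]$. Where it is positive, its slope lies between $1$ and $(1-\kappa\alpha_k)^{-1}\le4$. For $k\ge k_0$, define functions on $[0,\infty)$ and vectors $v^k$ by
$$\Psi_{k_0}(t)=ht,\qquad\Psi_{k+1}(t)=\operatorname{prox}_k\big(\Psi_k(t)+\alpha_k\mu_kt\big),\qquad v_i^k=\Psi_k(x_i).$$
The multiplier $\mu_k\ge0$ is chosen, by the intermediate value theorem, to preserve
$$\langle x,v^k\rangle=B\sqrt n.\tag{16}$$
With sums and products over $k_0\le j<k$, put
$$T_k=\sum\alpha_j,\qquad Z_k=h+\sum\alpha_j\mu_j,\qquad\Pi_k=\prod(1-\kappa\alpha_j)^{-1}.$$
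Then $\kappa T_k\le\log\Pi_k\le C\kappa T_k$.

Each $\Psi_k$ is nondecreasing. Let $(\zeta_k,\xi_k)$ be the interval on which $0<\Psi_k<\tau$, and let $\ell_k$ be its length. Call a coordinate *active* if $x_i>\zeta_k$, *flat* if $x_i\ge\xi_k$, and *soft* if it is active but not flat.

Let $N_k$ and $N_k'$ be the numbers of active and soft coordinates. Let $\bar x$ be the root mean square of the active $x_i$, so that $\bar x\ge\max(\frac12,\zeta_k)$. By (16), $\mu_k\sum_{\rm active}x_i^2\le\lambda\sum_{\rm soft}x_i\le\lambda N_k'\bar x$. Hence
$$\mu_k\le2\lambda,\qquad\mu_k\zeta_k\le\lambda N_k'/N_k\le\lambda.\tag{17}$$
Zero values therefore stay zero, and the intervals $(\zeta_k,\xi_k)$ are nested. By induction, $\Psi_k(t)\le Z_kt$, and on $[\zeta_k,\xi_k]$ the function $\Psi_k$ is convex with slope between $Z_k$ and $\Pi_kZ_k$.

From now on we use only indices with $T_k\le\Lambda\theta$. For these, $Z_k\le\Lambda^7\tau$, so $\xi_k\ge\Lambda^{-7}$. By (16) and Lemma 1(b), $B\sqrt n\le CZ_k(n+LN_k)$. Thus
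$$N_k\ge\Lambda^{-9}B\sqrt n/\tau\ge\Lambda^{-10}n/\varepsilon^2,\qquad\|v^k\|^2\le Z_k\langle x,v^k\rangle\le\Lambda^7\tau B\sqrt n.\tag{18}$$
By Lemma 1(d), $N_k$ is then of order $d\gamma((\zeta_k,\infty))$, and $\zeta_k\le\sqrt{2L}$. The hazard rate of $\gamma$ at $t$ lies between $\frac12$ and $1+t$. So for intervals $I\subset[\zeta_k,\zeta_k+L^{-1/2}]$,
$$c|I|N_k-Cn\le\#\{i:x_i\in I\}\le C\sqrt L\,|I|N_k+Cn.\tag{19}$$

We first show that the soft interval shrinks quickly.

**Lemma 4.** *For every constant $a$ there is a constant $C_a$ such that $\ell_k\le\Lambda^{-a}$ once $T_k\ge C_a\theta\log\Lambda$.*

**Proof.** For MCP, induction shows that $\Psi_k$ is affine on $[\zeta_k,\xi_k]$ with intercept $-\tau(\Pi_k-1)$. Hence $\ell_k=\zeta_k/(\Pi_k-1)$, which proves the claim.

For SCAD, cut the run into consecutive blocks whose step sizes sum to between $1$ and $1+\theta/2$. Call a block *loaded* if $Z_k$ increases in it by at least $\lambda/(8\sqrt L)$.

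In an unloaded block, any $t\le4\sqrt L$ that starts with $\Psi(t)\le\lambda/2$ is soft-thresholded at every step and reaches zero. By convexity, $\Psi\le\lambda/2$ on $[0,\zeta+\ell/(2\theta)]$. This interval cannot contain $4\sqrt L$, since $\zeta$ never exceeds $\sqrt{2L}$. Thus $\ell\le8\theta\sqrt L$, and the block multiplies $\ell$ by at most $1-1/(2\theta)$.

It remains to show that only $O(\log\Lambda)$ blocks are loaded. After $j$ loaded blocks, $\ell\le\tau/Z\le8\theta\sqrt L/j$. For $j=\lceil128\theta L/\log L\rceil$, this is at most $(\log L)/(16\sqrt L)$. The hazard rate on the soft interval is at most $2\sqrt L$, so a fraction at least $cL^{-1/8}$ of the active coordinates is then flat. By (16), the later increase of $Z$ is at most
$$\tau\sum_{\rm soft}x_i\Big/\sum_{\rm flat}x_i^2\le C\tau L^{1/8}.$$
This allows at most $CL^{5/8}$ further loaded blocks. Since $\log\Lambda=L/\log L$, the proof is complete. ∎

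Lemma 3 needs a margin much larger than the fraction of exceptional coordinates. The collapse of the soft coordinates creates this margin.

**Lemma 5.** *There are an index $k''$, an integer $K$ and a number $\delta\in[\Lambda^{-C},\Lambda^{-5}]$, with*
$$T_{k''}\le C\theta\log\Lambda,\qquad\Lambda^{-10}\le\frac{\tau K}{B\sqrt n}\le\Lambda^7,$$
*such that, for $k\ge k''$, we have $N_k\le(1+\delta/2)K$ and $v_i^k\ge\tau+\Lambda^5\delta\tau$ for all $i\in W_K$.*

**Proof.** Let $k'$ be the first index with $\ell_{k'}\le\Lambda^{-6}$, and let $K$ be the number of flat coordinates at $k'$. By (19), $K\ge N_{k'}/2$. By (16), $K\xi_{k'}\tau\le B\sqrt n$. Together with (18), these give the bounds on $K$.

By Lemma 4, $\Pi_{k'}\le\Lambda^C$. So the interval $I=\{t:\tau/2\le\Psi_{k'}(t)\le3\tau/4\}$ has length at least $\Lambda^{-a_1}$ for a constant $a_1$. Its points are at least $\Lambda^{-8}$. Let $k''$ be the first index with $\ell_{k''}\le\Lambda^{-a_1-23}$, and put
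$$m=\min\{1,\ \xi_{k'}(Z_{k''}-Z_{k'})/\tau\},\qquad\delta=m\Lambda^{-5}.$$
Between $k'$ and $k''$, each coordinate in $W_K$ gains at least $m\tau=\Lambda^5\delta\tau$.

We claim that $m\ge\Lambda^{-a_1-17}$. Assume $m<1/4$, as otherwise there is nothing to prove. Then no point of $I$ is flat at $k''$, so $\Psi_{k''}$ vanishes on at least half of $I$. By (19), the corresponding coordinates lower $\langle x,v\rangle$ by at least $c\Lambda^{-a_1-8}K\tau$. The other coordinates raise it by at most $CLK(Z_{k''}-Z_{k'})\le C\Lambda^8Km\tau$. The claim now follows from (16).

If $m<1$, then $\Psi_{k'}(\xi_{k''})\ge(1-m)\tau$. Convexity of $\Psi_{k'}$ therefore gives $\xi_{k'}-\xi_{k''}\le m\ell_{k'}$. For $m=1$ this bound holds by nesting. Hence $\xi_{k'}-\zeta_{k''}\le2m\Lambda^{-6}$, and (19) yields
$$N_{k''}-K\le C\sqrt L\,m\Lambda^{-6}K+Cn\le\delta K/2.$$
After $k''$, flat coordinates do not decrease and $N_k$ does not increase. ∎

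Next we transfer this configuration to the actual run.

**Lemma 6.** *For MCP or SCAD with $h<\Lambda^6\tau$, some iterate satisfies the hypotheses of Lemma 3, with $K$ and $\delta$ as in Lemma 5. All iterates from $k_0$ up to that one have norm at most $\Lambda^C\tau\sqrt K$.*

**Proof.** Let $k'''$ be the first index with $T_{k'''}\ge T_{k''}+\theta$, and consider $k_0\le k<k'''$. Write $v^{k+1}=v^k+\alpha_k(\mu_kx-\bar q^k)$ and $\chi^k=w^k-v^k$. Define
$$Y_k=\langle q^k-\bar q^k,\chi^{k+1}\rangle+\kappa\|\chi^{k+1}\|^2.$$
Since $p(x)+\kappa x^2/2$ is convex, every coordinate contributes a nonnegative amount to $Y_k$. Subtracting the two iterations gives
$$(1-\kappa\alpha_k)\|\chi^{k+1}\|^2+\alpha_kY_k=\langle\chi^k,\chi^{k+1}\rangle+\alpha_k\langle\rho^k-\sqrt n\mu_ke,A\chi^{k+1}\rangle.$$
By Young's inequality and (17),
$$\frac{\|\chi^{k+1}\|^2}{\Pi_{k+1}^2}+\frac{\alpha_kY_k}{2\Pi_k^2}\le\frac{\|\chi^k\|^2}{\Pi_k^2}+2\alpha_k\big(\|\rho^k\|+2\lambda\sqrt n\big)\|A\chi^{k+1}\|.\tag{20}$$

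Lemmas 2 and 5 give
$$f(w^{k_0})\le\Lambda^CKH,\qquad n/K\le\Lambda^C\varepsilon^2,\qquad\|\chi^{k_0}\|^2\le\Lambda^C\varepsilon^2\tau^2K.$$
By (16), $Av^k=b+(I_n-ee^T)Av^k$. So Lemma 1(f) and (18) give
$$\|A\chi^{k+1}\|\le\|\rho^{k+1}\|+C\sqrt L\|v^{k+1}\|\le\Lambda^C\tau\sqrt K.$$
On average the residual is much smaller than this. Put $T=T_{k'''}$ and split the steps according to whether (6) applies. By (3) and the Cauchy–Schwarz inequality,
$$\sum_k\alpha_k\|\rho^k\|\le4\lambda\sqrt n\,T+C\big(Tf(w^{k_0})\,n/d\big)^{1/2}\le\Lambda^C\tau\sqrt n.$$
Summing (20) and using $\Pi_{k'''}\le\Lambda^C$, we conclude that
$$\max_{k_0\le k\le k'''}\|\chi^k\|^2+\sum_k\alpha_kY_k\le\Lambda^C\varepsilon\tau^2K.\tag{21}$$
With (18), this proves the norm bound.

By (21), some $k\in[k'',k''')$ has $Y_k\le\Lambda^C\varepsilon KH$. If $v_i^k=0$, then $\bar q_i^k=\mu_kx_i\le\lambda/2$ by (17) and Lemma 5. By P2 and $\kappa\ge\lambda/\tau$, such a coordinate contributes at least $\lambda|w_i^{k+1}|/2$ to $Y_k$. Hence
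$$r(w^{k+1})\le HN_k+2Y_k\le(1+\delta)KH.$$
Also by (21), fewer than $\delta K$ coordinates have $|\chi_i^{k+1}|>\Lambda^5\delta\tau/2$. Since $\bar\tau=\tau$, the iterate $w^{k+1}$ has the required margin. ∎

#### 2.6.4. The Main Results

We can now prove that GIST fails above the threshold.

**Theorem 2.** *There are constants $C_0,C_1$ such that the following holds under A1–A4. Let the penalty be MCP or SCAD, or let it be Capped $\ell_1$ with $R\ge L^7\tau d/\sqrt n$. With probability at least $1-C/d$, every admissible run satisfies*
$$\sup_k\|w^k\|\le\Lambda^{C_1}\Big(\frac{\tau\sqrt n}R+\frac nd\Big)^{1/2}R\le\frac R\Lambda.$$
*Every limit point $w$ satisfies $Xw=y$ and has more than $n$ nonzero coordinates. In particular, if $\|w^*\|\ge\nu$, then*
$$\inf_k\|w^k-w^*\|\ge(1-2/\Lambda)\|w^*\|.$$

**Proof.** Suppose first that $h\ge\Lambda^6\tau$. The extra hypothesis guarantees this for Capped $\ell_1$. Take $K=d$ and $\delta=\Lambda^{-5}$. We have $|w_i^{k_0}|\ge2\tau$ unless $x_i<3\Lambda^{-6}$ or $|w_i^{k_0}-hx_i|>h\Lambda^{-6}$. By Lemma 1(d) and Lemma 2, the number of exceptions is at most
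$$C\Lambda^{-6}d+Cn+C\varepsilon^2\Lambda^{12}d\le\delta d.$$
Moreover, $r(w^{k_0})\le Hd$ and $f(w^{k_0})\le CHd$. So Lemma 3 applies, and all iterates have norm at most $CB\sqrt{n/d}+C\tau\sqrt d\le C\varepsilon R$.

If $h<\Lambda^6\tau$, then Lemmas 2, 6 and 3 bound all iterates by $CB\sqrt{n/d}+\Lambda^C\tau\sqrt K$. By Lemma 5, this is at most $\Lambda^C\varepsilon R$.

In both cases Lemma 3 gives the statements about limit points, since $K/2>n$. It remains to choose $C_0$ large enough. ∎

One can leave the regime of Theorem 2 by increasing $\lambda$, but small coefficients are then lost. The last theorem shows that no value of $\lambda$ avoids both failures.

**Theorem 3.** *Let A1–A3 hold for MCP or SCAD, with $\theta$ fixed, $s\ge2$, and $d\ge\Lambda^{C_0}n$ sufficiently large. Let $w^*$ have one entry equal to $w_{\max}>0$ and $s-1$ entries equal to*
$$w_{\min}=\frac{w_{\max}}{\Lambda^{C_0+2}\sqrt n},$$
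*and let $0\le\nu\le\frac13w_{\min}\sqrt{n/L}$. With probability at least $1-C/d$, for every $\lambda>0$, every limit point $w$ of every admissible run satisfies*
$$\|w-w^*\|\ge\tfrac12w_{\min}\sqrt{s-1}\ge\Lambda^{-C_0-3}\,\|w^*\|\sqrt{s/n}.$$

**Proof.** We have $w_{\max}\le R\le2w_{\max}$. If A4 holds, Theorem 2 gives $\|w-w^*\|\ge w_{\max}/2$, which suffices.

Otherwise $\tau\ge\Lambda^2w_{\min}$, so $\lambda\ge\Lambda w_{\min}\ge12\nu\sqrt{L/n}$. Inequality (5) used only criticality and this lower bound on $\lambda$, so it holds for $u=w-\hat w$.

Suppose that $\|w-w^*\|<\frac12w_{\min}\sqrt{s-1}$. Then $\|u\|\le2w_{\min}\sqrt s$ by Lemma 1(g). Also, at least $\frac34(s-1)$ indices in $S$ have $0<w_i<2w_{\min}\le\tau/2$, and for these $q_i\ge\lambda/2$. Since $q_S=-A_S^TAu$ and $\|A_S\|\le C$, inequality (5) gives
$$c\lambda^2s\le\|Au\|^2\le\|u\|^2+\lambda\sqrt s\|u\|\le C\lambda w_{\min}s.$$
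This contradicts $\lambda\ge\Lambda w_{\min}$. ∎

### 2.7. Discussions

Fix $\theta$ and consider MCP or SCAD with $d\ge\Lambda^{C_0}n$. Theorems 1 and 2 place the threshold for $R$ between $c\tau\sqrt{n/L}$ and $\Lambda^{C_0}\tau\sqrt n$.

Taking $\lambda=CR\sqrt{L/n}$ in Theorem 1 gives error at most $CR\sqrt{sL/n}$. Theorem 3 matches this, up to a power of $\Lambda$, once the signal-to-noise ratio exceeds a power of $\Lambda$. Thresholding $X^Ty/n$ once attains the same rate, because $\|X^Ty/n-w^*\|_\infty\le CR\sqrt{L/n}$ with high probability. The Lasso and MS attain $C\nu\sqrt{sL/n}$ however large the signal is.

Without noise, the result concerns dynamic range. If $\|w^*\|/\min_{i\in S}|w_i^*|\le c\sqrt{n/L}$, then some $\lambda$ gives exact recovery. At a ratio of order $\Lambda^{C_0+2}\sqrt n$, no $\lambda$ does, even for $s=2$.

The results have three limitations:

- Theorems 2 and 3 concern admissible runs. They do not cover non-monotone runs, or steps longer than $\tau/(2\lambda)$. The choice $t_{\min}=10^{-30}$ in the experiments of Gong et al. permits such steps.
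- For Capped $\ell_1$, the two bounds on the threshold differ by a further factor $d/n$. Lemma 6 uses weak convexity, which this penalty lacks.
- The exponents of $\Lambda$ are not optimized, so the theorems do not predict the threshold at moderate dimensions.

## 3. Related Work

One line of work obtains guarantees by changing the problem or the starting point. Loh & Wainwright (2015) show that all stationary points are accurate under restricted strong convexity, after adding a side constraint that bounds $\|w\|_1$. T. Zhang (2010), Zhang & Zhang (2012), Fan et al. (2014) and Fan et al. (2018) begin from an exact or approximate Lasso solution. Wang et al. (2014) follow a decreasing sequence of regularization parameters to keep the iterates sparse, as Xiao & Zhang (2013) did for the Lasso. For the Lasso, a dense initial phase only slows convergence. Theorem 2 shows that for MCP and SCAD it changes the answer, so these devices cannot simply be dropped.

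A second line studies stationary points whose objective value is small (Zhang & Zhang, 2012; Pan & Zhang, 2013; Liu et al., 2017). Theorem 1 combines that idea with the cone argument of Loh & Wainwright, and we claim no novelty for its method. Chen & Gu (2014) give a related sufficient condition for a projected gradient method, in which the permitted non-convexity shrinks with the initial distance to the signal. These conditions do not describe what an algorithm does when they fail.

The closest lower bound is due to Zhang et al. (2017). They construct an ill-conditioned design on which randomly initialized local descent attains only a slow prediction rate, for a broad class of separable penalties and any regularization weight. Their obstruction also affects the Lasso. Ours occurs for the standard Gaussian design, where the Lasso succeeds, and it persists without noise. Barbier et al. (2024) report, using methods of statistical physics, that certain hard-thresholding iterations need an initialization near the signal. We know of no earlier proof that locates the failure threshold of proximal gradient descent started from zero. The dyadic argument in Step 5 of Lemma 3 is the classical Rademacher–Menshov device.

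## 4. Conclusions

We have determined when GIST, started from zero with monotone safeguarded steps, estimates a sparse vector under a Gaussian design. For MCP and SCAD it has the oracle property up to signal norm about $\tau\sqrt n$. Beyond that point it returns a dense interpolant of negligible norm, and no tuning restores the worst-case accuracy of MS. The sharp threshold for Capped $\ell_1$ and the effect of the non-monotone criterion remain open.

## Appendix A: The Thresholding Maps

The maps are odd, so let $u\ge0$ and $\alpha\le\tau/(2\lambda)$. Properties P1–P3 can be read from the following formulas.

- **MCP:** $w^+=[u-\alpha\lambda]_+/(1-\alpha/\theta)$ for $u\le\tau$, and $w^+=u$ otherwise.
- **SCAD:** $w^+=[u-\alpha\lambda]_+$ for $u\le(1+\alpha)\lambda$, and $w^+=u$ for $u\ge\tau$. In between, $w^+=\tau-(\tau-u)/(1-\alpha/(\theta-1))$.
- **Capped $\ell_1$:** $w^+=[u-\alpha\lambda]_+$ for $u<\tau+\alpha\lambda/2$, and $w^+=u$ for $u>\tau+\alpha\lambda/2$. Either value may be taken at equality.

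## Appendix B: Proof of Lemma 1

We use two standard facts (Vershynin, 2012). First, the singular values of an $N\times N'$ standard Gaussian matrix with $N\ge N'$ are within $\sqrt{N'}+t$ of $\sqrt N$. Second, a $1$-Lipschitz function of a standard Gaussian vector is within $t$ of its mean. Each statement fails with probability at most $2\exp(-t^2/2)$.

**(a), (b), (g).** Part (a) follows from these facts and $b\sim N(0,R^2I_n/n)$. A union bound over subsets gives the first part of (b). It also shows that the singular values of $A_D$ lie in $[0.95,1.05]$ whenever $|D|\le cn/L$. The block decomposition used for (7) then gives the second part. Conditionally on such an $A$, each coordinate in (g) is a centered Gaussian with variance at most $1.11\nu^2/n$. A union bound gives (g).

**(c).** For a unit vector $u$, let $N(u,t)=\|[|X^Tu|-t]_+\|$. Put $\varphi(t)=\mathbb E[|N(0,1)|-t]_+^2$. Gaussian concentration gives
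$$\big|N(u,t)-\sqrt{d\varphi(t)}\big|\le C\sqrt{nL}$$
on a $1/d$-net of the pairs $(u,t)$ with $0\le t\le3\sqrt L$, since the net has at most $\exp(CnL)$ points. The bound extends to all such pairs because $N$ is $C\sqrt d$-Lipschitz in $(u,t)$.

The function $\varphi(t)$ is of order $(1+t)^{-3}\exp(-t^2/2)$. So $\varphi((1-2/L)t)\le C\varphi(t)$ in this range, and
$$N(u,(1-2/L)t)^2\le CN(u,t)^2+CnL.$$
For $t>3\sqrt L$, the left side is at most $N(u,2\sqrt L)^2\le CnL$. Now take $u=\rho/\|\rho\|$ and $t=\lambda\sqrt n/\|\rho\|$.

**(d).** Before the sign changes, Gaussian regression gives $A=bw^{*T}/R^2+\tilde A$. Here $\tilde A$ is independent of $b$ and has independent $N(0,\Sigma/n)$ rows, with $\Sigma=I_d-w^*w^{*T}/R^2$. Thus the $x_i$ with $i\notin S$ are independent with law $\gamma$. Apply the Chernoff bound to the $O(d^2)$ intervals whose endpoints are $j/d$-quantiles of $\gamma$. The term $Cn$ absorbs the deviations, the rounding of endpoints, and the $s$ remaining indices.

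**(e).** Condition on $b$ and $A^Te$. In a basis of $e^\perp$, the matrix $A^\perp=(I_n-ee^T)A$ has $n-1$ independent $N(0,\Sigma/n)$ rows, where $w^*$ now carries the sign changes. The set $W=W_K$ is fixed by the conditioning.

On the orthogonal complement of $\{x_W,w_W^*\}$ in $\mathbb R^K$, the rows of $\sqrt nA_W^\perp$ are standard Gaussian. Write $u=u_0e+u_\perp$. Projecting onto that complement gives $\|A_W^Tu\|\ge c\sqrt{K/n}\|u_\perp\|$. Since $\|x_W\|^2\ge K\|x\|^2/d\ge K/4$, we also have
$$\|A_W^Tu\|\ge\sqrt{K/n}\,\big(|u_0|/2-C\|u_\perp\|\big).$$
These two bounds and a union bound over $K$ prove (e).

**(f).** Under the same conditioning, $\|A^\perp\mathbf 1_{W_K}\|\le2\sqrt K$ for all $K$, except with probability $Cd\exp(-cn)$. Order the entries as $v_{(1)}\ge\dots\ge v_{(d)}$, and put $v_{(d+1)}=0$. Then $v=\sum_K(v_{(K)}-v_{(K+1)})\mathbf 1_{W_K}$. Summation by parts and the Cauchy–Schwarz inequality give
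$$\|A^\perp v\|\le2\sum_Kv_{(K)}\big(\sqrt K-\sqrt{K-1}\big)\le2\sqrt{1+L}\,\|v\|.$$

By A2, the failure probabilities sum to at most $C/d$. ∎
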